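# Publishing every classifier: early stopping versus ridge regularization in private logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization makes a classifier easier to publish privately. Chaudhuri and Monteleoni, who observed this for logistic regression, asked whether other safeguards against overfitting behave in the same way. We compare two safeguards, ridge regularization and early stopping, when the classifiers for all values of the tuning parameter must be published together.

Consider $n$ examples of norm at most one, a fixed dimension $d\ge2$, and parameters $\epsilon,\lambda\le1$ with $n\epsilon\ge\lambda^{-3/2}$. Under $\epsilon$-differential privacy, a single classifier with regularization constant $\lambda$ has optimal worst-case squared error of order $(n\lambda\epsilon)^{-2}$. We show that, up to logarithmic factors, the same error suffices for all of the first $1/\lambda$ iterates of gradient descent. For the ridge classifiers with constants in $[\lambda,1]$, the optimal error is larger by the factor
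$$\lambda^{-(d-2)/(2d-2)},$$
again up to logarithmic factors. The two safeguards thus separate from dimension three onwards. The lower bound applies to every private algorithm. The upper bounds make no claim about running time.

## 1 Introduction

A curator who trains a classifier on private data often does not know how much regularization its users will want. Without privacy, the usual answer is to publish the *regularization path*, which contains a classifier for each regularization constant. Alternatively, the curator can run gradient descent on the unregularized loss and publish every iterate, so that each user can choose when to stop.

Chaudhuri and Monteleoni [7] showed that logistic regression with regularization constant $\lambda$ has sensitivity at most $2/(n\lambda)$. In fixed dimension, one classifier can therefore be published with squared error $O((n\lambda\epsilon)^{-2})$. Their Lemma 4 bounds the excess regularized loss of objective perturbation by $O(1/(\lambda n^2\epsilon^2))$. They close by asking whether other ways of preventing overfitting help privacy as regularization does.

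Sensitivity does not distinguish the two methods above, since the iterate at time $1/\lambda$ obeys the same bound $2/(n\lambda)$. We show that their paths nevertheless have different costs. Throughout the paper, let
$$\gamma=\frac{d-2}{2d-2}.$$
For fixed $d\ge2$ and $n\epsilon\ge\lambda^{-3/2}$, the optimal worst-case squared errors are as follows, up to powers of $\log n$.

| | One classifier | Whole path |
|---|---|---|
| Early stopping, up to time $1/\lambda$ | $(n\lambda\epsilon)^{-2}$ | $(n\lambda\epsilon)^{-2}$ |
| Ridge, down to constant $\lambda$ | $(n\lambda\epsilon)^{-2}$ | $\lambda^{-\gamma}(n\lambda\epsilon)^{-2}$ |

Our main contribution is the last entry. The exponent $\gamma$ equals $0,\frac14,\frac13,\frac38$ for $d=2,3,4,5$, and tends to $\frac12$. The same factor appears in the excess regularized loss, so it determines how far Lemma 4 of [7] can be made uniform in the regularization constant. For fixed $\epsilon$ and large $n$, the common choice $\lambda=n^{-1/2}$ satisfies our assumption.

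### 1.1 Overview and related work

For the lower bound, we construct a database whose ridge path sweeps through a prescribed $(d-1)$-dimensional box. Further examples placed in the database deflect the path, and an accurate copy of the path reveals them. For the upper bound, we show that about $\lambda^{-1/2}$ classifiers determine the path, and that the gradients at all of them can be estimated together with little noise.

**Privacy and learning.** Private estimation of one regularized classifier is well understood [7, 8, 5]. The privacy analysis of objective perturbation needs the curvature correction supplied in [8]. Private tuning [8, 19] returns one selected classifier rather than all of them. A path can be published by composing private solvers over a grid such as those of [22], or by a general mechanism for smooth functions [1]. We know of no published lower bound for the logistic path that exceeds the bound for one classifier.

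The closest lower bound is that of Muthukrishnan and Nikolov [21], who combine reconstruction attacks [10] with discrepancy theory to find the error of private halfspace counting. There the adversary may ask about any halfspace. Here there is only one real parameter, and the database itself must force the optimizer to ask the questions. Our Fourier estimate is in the tradition of discrepancy lower bounds such as [2].

Both of our algorithms obtain pure privacy from the likelihood envelope and sparsification argument of Fitzsimons [14]. Lemma 2 is a Gaussian version of that argument, and the idea is his.

**Additional related work.** Early stopping and ridge regularization are known to be close in several statistical and geometric senses [3, 18, 24], and the stability of gradient descent is studied in [17]. Paths with exponentially many bends have been constructed for support vector machines [15] and the Lasso [20]. We need a different property, namely a prescribed motion that survives the insertion of many examples. Dong, Grigas and Gupta [11] approximate analytic solution paths by polynomials. We quantify the analyticity for the logistic loss, using Hessian comparisons in the style of [4].

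## 2 Paths and the $\epsilon$-differential privacy model

The logistic loss of an example $(x,y)$ depends only on $z=yx$, which we call a *record*. A database $D$ consists of $n\ge2$ records $z_i\in\mathbf R^d$ with $\|z_i\|\le1$. We write
$$\ell(t)=\log(1+e^{-t}),\qquad s(t)=-\ell'(t)=\frac1{1+e^t},$$
$$\hat L(w)=\frac1n\sum_i\ell(z_i\cdot w),\qquad \hat f_\mu(w)=\hat L(w)+\frac\mu2\|w\|^2.$$
A superscript indicates the database when necessary. We always assume $0<\epsilon,\lambda\le1$ and $n\lambda\epsilon\ge1$.

**Definition 1** *The* ridge path *consists of the minimizers $w_\mu$ of $\hat f_\mu$ for $\mu\in[\lambda,1]$. The* early-stopping path *consists of $v_0=0$ and $v_{t+1}=v_t-\nabla\hat L(v_t)$ for $0\le t<\lfloor1/\lambda\rfloor$. A mechanism publishes a path with* squared error $r^2$ *if, on every database, with probability at least $9/10$, all of its estimates are within distance $r$ of their targets.*

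Strong convexity gives $\log2=\hat f_\mu(0)\ge\mu\|w_\mu\|^2$, so $\|w_\mu\|\le\mu^{-1/2}$.

**Definition 2** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing in one record. When $\delta=0$, it is $\epsilon$-differentially private [12].*

Our upper bounds have $\delta=0$, and our lower bounds allow any $\delta\le\epsilon/20$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Sections 2 and 3, and afterwards may depend on $d$ unless stated otherwise. The notation $\tilde O$ hides a factor $C\log^Cn$.

**A single classifier.** Suppose that two databases differ in at most $\lfloor1/\epsilon\rfloor$ records, and that $\delta\le\epsilon/20$. By group privacy, the output distributions satisfy the inequality in Definition 2 with parameters $(1,e/20)$. If one of the two databases is chosen uniformly, any guess based on the output therefore satisfies
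$$\Pr[\text{the guess is correct}]\le\frac{e+e/20}{1+e}<0.77.\tag{1}$$

**Lemma 1** *For $\delta\le\epsilon/20$, an $(\epsilon,\delta)$-differentially private estimate of $w_\lambda$, or of $v_{\lfloor1/\lambda\rfloor}$, has squared error at least $c(n\lambda\epsilon)^{-2}$.*

PROOF: Both classifiers vanish on the all-zero database. Replace $G=\lfloor1/\epsilon\rfloor\le n\lambda$ records by $e_1$. The first coordinates of $w_\lambda$ and of all the iterates then lie in $[0,1]$. Hence both classifiers have norm at least $Gs(1)/(2n\lambda)$. An estimate accurate to less than half this distance would contradict (1). $\square$

## 3 A Simple Algorithm for Early Stopping

A *Gaussian protocol* with $T$ rounds works as follows. In round $t$, it uses the earlier answers to choose a map $g_t$ from records to a Euclidean unit ball. It then receives
$$y_t=\sum_ig_t(z_i)+\sigma\xi_t,$$
where $\xi_t$ is a fresh standard Gaussian vector. The sequence of answers is the *transcript*.

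Fix a $(\lambda/n)$-net $X$ of the unit ball with $\log|X|\le H:=d\log(3n/\lambda)$. The following lemma, proved in the appendix, converts Gaussian protocols into purely private mechanisms.

**Lemma 2** *Consider a Gaussian protocol with $\sigma=16\sqrt{TH}/\epsilon$. For each $D'\in X^n$, let $E_{D'}$ be a set of transcripts that has probability at least $1/2$ on input $D'$. Then there is an $\epsilon$-differentially private mechanism with the following property. On any database $D$, with probability at least $9/10$, it outputs a transcript in $E_{D'}$ for some $D'\in X^n$ satisfying*
$$\|\nabla\hat L^{D}(w)-\nabla\hat L^{D'}(w)\|\le\frac{Cd\log n}{n\epsilon}\qquad\text{for all }\|w\|\le1/\lambda.\tag{2}$$

We apply it to noisy gradient descent.

**Algorithm 1:**

1. Let $T=\lfloor1/\lambda\rfloor$ and $\tilde v_0=0$. Define a Gaussian protocol by $g_t(z)=s(z\cdot\tilde v_{t-1})z$ and $\tilde v_t=\tilde v_{t-1}+y_t/n$.
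2. Draw a transcript using Lemma 2, where $E_{D'}$ is the event that $\max_t\|\tilde v_t-v_t^{D'}\|^2\le2Td\sigma^2/n^2$.
3. Output $\tilde v_0,\dots,\tilde v_T$.

**Theorem 1** *In every dimension, Algorithm 1 is $\epsilon$-differentially private and publishes the early-stopping path with squared error at most $Cd^2\log^2n/(n\lambda\epsilon)^2$.*

PROOF: The Hessian of $\hat L$ lies between $0$ and $I/4$, so a gradient step is nonexpansive. When the protocol runs on $D'$, the sequence
$$\|\tilde v_t-v_t^{D'}\|^2+(T-t)d\sigma^2/n^2$$
is therefore a nonnegative supermartingale. By the maximal inequality, $E_{D'}$ has probability at least $1/2$, and Lemma 2 applies.

On $E_{D'}$ we have $\|\tilde v_t-v_t^{D'}\|\le CTd\log n/(n\epsilon)$. Since $\|v_t^D\|\le T\le 1/\lambda$, nonexpansiveness and (2) give the same bound for $\|v_t^{D'}-v_t^D\|$. $\square$

## 4 A Lower Bound for Regularization

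We now show that no algorithm does as well for the ridge path, even on the range $[\lambda,2\lambda]$.

**Theorem 2** *Fix $d\ge3$. Let $\lambda$ be sufficiently small in terms of $d$, let $n\epsilon\ge\lambda^{-3/2}$, and let $\delta\le\epsilon/20$. Every $(\epsilon,\delta)$-differentially private mechanism that publishes $(w_\mu)_{\mu\in[\lambda,2\lambda]}$ has squared error at least*
$$\frac{\lambda^{-\gamma}}{(n\lambda\epsilon)^2\log^C(1/\lambda)}.$$

By strong convexity, any simultaneous guarantee on $\hat f_\mu(\tilde w_\mu)-\hat f_\mu(w_\mu)$ for the published classifiers $\tilde w_\mu$ is at least $\lambda/2$ times this quantity.

The proof uses two lemmas. The first steers the path. Its first two coordinates act as a clock, while the others follow a walk of our choice.

**Lemma 3** *There are absolute constants $\lambda_0,c_0,C_0>0$ with the following property. Let $\lambda\le\lambda_0$, $R=C_0\log(1/\lambda)$, and $1\le K\le c_0/(R\sqrt\lambda)$. Let $\theta_0=0,\theta_1,\dots,\theta_K\in\mathbf R^{d-2}$ satisfy $\|\theta_k-\theta_{k-1}\|\le1$, and put*
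$$W_k=\Big(\frac1{10\sqrt\lambda}-kR,\ \ \frac1{10\sqrt\lambda}-1.01\,kR,\ \ \theta_k\Big).$$
*Then there are constants $\mu_0,\dots,\mu_K\in[\lambda,2\lambda]$ and a list of at most $2n/3$ records such that the following holds. If the list is completed to a database by adding at most $n\lambda/2$ nonzero records, and zeros otherwise, then for every $k$:*

1. $\|w_{\mu_k}-W_k\|\le1$;
2. $\nabla^2\hat f_{\mu_k}(w)\preceq3\lambda I$ *whenever* $\|w-W_k\|\le1$.

PROOF: Put $h=R\sqrt\lambda$, $V_k=\sqrt\lambda W_k$, $\bar V_l=(V_l+V_{l-1})/2$ and $g=(-1,-1.01,0)$. We write $o(1)$ for quantities that tend to zero as $\lambda_0,c_0\to0$, uniformly in all other parameters, including $C_0\ge1$. Then
$$V_k=V_0+o(1),\qquad V_l-V_{l-1}=h(g+o(1)),$$
$$V_k-\bar V_l=(k-l+\tfrac12)\,h\,(g+o(1)).\tag{3}$$

*The clock.* Start with $\rho n=\lceil n/2\rceil$ copies of $\sqrt\lambda e_1$. Since $n\ge1/\lambda$, we have $\rho=\frac12+o(1)$. These records contribute $-\sqrt\lambda\,a_k$ to $\nabla\hat L(W_k)$, where $a_k=\rho\,s(\frac1{10}-kh)e_1$. Note that
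$$a_l-a_{l-1}=h(\kappa+o(1))e_1,\qquad\kappa=|s'(1/10)|/2>0.12.$$

*The forces.* We will take $\mu_k=\nu_k\lambda$. Set $\nu_0=1$ and $F_0=V_0-a_0$. For $l\ge1$, set
$$F_l=\nu_lV_l-\nu_{l-1}V_{l-1}-(a_l-a_{l-1}),$$
where $\nu_l$ is chosen to make $F_l\cdot\bar V_l=0$. This condition reads
$$(\nu_l-\nu_{l-1})\,V_l\cdot\bar V_l=\big(a_l-a_{l-1}-\nu_{l-1}(V_l-V_{l-1})\big)\cdot\bar V_l.$$
The numbers $V_0\cdot V_0$, $e_1\cdot V_0$ and $-g\cdot V_0$ are positive absolute constants. By induction, $0<\nu_l-\nu_{l-1}=O(h)$. As $Kh\le c_0$, we get $1\le\nu_l\le1+o(1)$. Telescoping gives
$$\nu_kV_k=a_k+\sum_{l\le k}F_l.\tag{4}$$

We claim that $F_l\cdot V_k<0$ exactly when $l\le k$. For $l\ge1$, write
$$F_l=(\nu_l-\nu_{l-1})\bar V_l+\tfrac12(\nu_l+\nu_{l-1})(V_l-V_{l-1})-(a_l-a_{l-1}).$$
Projecting onto $\bar V_l^\perp$ leaves $F_l$ unchanged and removes the first term. Hence $F_l=h(F^*+o(1))$, where
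$$F^*=\tfrac12(0.01-\kappa)(1,-1,0)$$
is the projection of $g-\kappa e_1$ onto $V_0^\perp$. By (3),
$$F_l\cdot V_k=F_l\cdot(V_k-\bar V_l)=(k-l+\tfrac12)h^2(F^*\cdot g+o(1)),$$
and $F^*\cdot g=0.005(0.01-\kappa)<0$. For $l=0$,
$$F_0\cdot V_k=\tfrac1{50}-\tfrac1{20}s(\tfrac1{10})+o(1)<-0.003.$$
This proves the claim. It also shows that $|F_l\cdot W_k|\ge c_1R\|F_l\|$ for all $l,k$, with an absolute $c_1>0$ that does not depend on $C_0$.

*The records.* For each $l$, add $n_l=\lceil n\sqrt\lambda\|F_l\|\rceil$ copies of $n\sqrt\lambda F_l/n_l$. Since $n\lambda\ge1$ and $R$ is large, $n\sqrt\lambda\|F_l\|\ge1$. These records therefore have norms in $[\frac12,1]$. Their total number is $O(n\sqrt\lambda)$, so the list has at most $2n/3$ entries.

Choose $C_0$ so that $c_1R/2\ge2\log(1/\lambda)+1$. If $z$ is a record of the $l$-th group and $\|w-W_k\|\le1$, then
$$|s(z\cdot w)-\mathbf 1[l\le k]|\le\lambda^2,\qquad\ell''(z\cdot w)\le\lambda^2.$$
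By (4), the completed database has $\|\nabla\hat f_{\mu_k}(W_k)\|\le\lambda^2+\lambda/2\le\lambda$. Strong convexity gives the first conclusion. The regularizer, the clock, the forces and the added records contribute at most $2\lambda$, $\lambda/4$, $\lambda^2$ and $\lambda/8$ to the Hessian. This gives the second. $\square$

The second lemma says that small changes to many records cannot cancel throughout a box. Fix $p\ge2$. For an integer $M$, let $N=M^p$, and index the coordinates of $u\in\mathbf R^N$ by
$$j=(\tau,a)\in\{0,\dots,M-1\}\times\{0,\dots,M-1\}^{p-1}.$$
For $x=(x_1,x')\in\mathbf R\times\mathbf R^{p-1}$, define
$$t_j(x)=x_1+\frac{a\cdot x'}M-\tau,\qquad\psi(t)=s(t-\tfrac14)-s(t),\qquad\Phi_u(x)=\sum_ju_j\psi(t_j(x)).$$
Let $B=[-2pM,2pM]\times[0,M]^{p-1}$.

**Lemma 4** *There are $c,C>0$, depending only on $p$, such that the following holds for $M\ge C$. Let $u\in\{0,\pm1\}^N$ have at least $N/10$ nonzero entries. Let $Y\subset\mathbf R^p$ be a finite set that comes within $\ell_\infty$ distance $1/(C\log^2M)$ of every point of $B$. Then $\max_Y|\Phi_u|\ge cM^{(p-1)/2}$.*

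The proof is in the appendix. It matters that $Y$ is arbitrary, because the points that the path actually visits depend on the private records.

PROOF: (Of Theorem 2) Let $p=d-1$ and $\Delta=\lceil C_1\log^2(1/\lambda)\rceil$, with $C_1$ large.

*The sweep.* Take a closed walk from the origin, with unit steps, through all the integer points of
$$[-2p\Delta M,2p\Delta M]\times[0,\Delta M]^{p-2}\subset\mathbf R^{d-2}.$$
Traversing a spanning tree gives such a walk of length $S\le C_2(\Delta M)^{p-1}$. Repeat it $\Delta M$ times to obtain $\theta_0,\dots,\theta_K$. Let $M$ be the largest integer with $C_2(\Delta M)^p\le c_0/(R\sqrt\lambda)$. Then Lemma 3 applies, and for small $\lambda$,
$$M\ge\frac{c\,\lambda^{-1/(2p)}}{\log^3(1/\lambda)},\qquad N\sqrt\lambda\le\frac1{\log(1/\lambda)}.\tag{5}$$

Writing $w^{(i)}$ for the coordinates of $w$, define the linear maps
$$x(w)=\frac1\Delta\Big(w^{(3)},\dots,w^{(d)},\ \frac{100(w^{(1)}-w^{(2)})}{RS}\Big),\qquad\beta(w)=1000\sqrt\lambda\,(1.01w^{(1)}-w^{(2)}).$$
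We have $x(W_k)=(\theta_k,k/S)/\Delta$ and $\beta(W_k)=1$. The clock thus supplies the last coordinate of the box, and the points $x(W_k)$ come within $\ell_\infty$ distance $1/\Delta$ of every point of $B$. If $\|w-W_k\|\le1$, then
$$\|x(w)-x(W_k)\|_\infty\le1/\Delta,\qquad|\beta(w)-1|\le1500\sqrt\lambda.\tag{6}$$

*The secret.* For $j=(\tau,a)$ and $i\in\{0,1\}$, define the record $z_{j,i}$ by
$$z_{j,i}\cdot w=x_1(w)+\frac{a\cdot x'(w)}M-\Big(\tau+\frac i4\Big)\beta(w).$$
Its norm is at most $p/\Delta+1500M\sqrt\lambda\le1$, and its third coordinate is $1/\Delta$.

For $b\in\{0,1\}^N$, let $D_b$ consist of the list from Lemma 3, $G=\lfloor1/\epsilon\rfloor$ copies of $z_{j,b_j}$ for each $j$, and zeros. By (5) and $n\epsilon\ge\lambda^{-3/2}$, we have $NG\le n\lambda/2$, as the lemma requires.

*Different secrets give different paths.* Suppose that $b$ and $b'$ differ in at least $N/10$ places. Let $P_k$ and $P_k'$ be the minimizers of $\hat f_{\mu_k}$ on $D_b$ and $D_{b'}$. Both lie within distance one of $W_k$. The gradient for $D_b$ vanishes at $P_k$. Using the Hessian bound, and then taking the third coordinate of the gradient for $D_{b'}$, we obtain
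$$3\lambda\|P_k-P_k'\|\ge\|\nabla\hat f_{\mu_k}^{D_{b'}}(P_k)\|\ge\frac G{n\Delta}\Big|\sum_j\big(s(z_{j,b_j}\cdot P_k)-s(z_{j,b_j'}\cdot P_k)\big)\Big|.\tag{7}$$

If $\beta(P_k)$ were exactly one, the sum would equal $\Phi_{b-b'}(x(P_k))$. By (6), each argument of $s$ differs from this ideal value by at most $1500M\sqrt\lambda\le1$. Since $|s'(t)|\le e^{-|t|}$, the $j$-th term changes by at most $CM\sqrt\lambda\,e^{-|t_j(x(P_k))|}$. Summing over $\tau$ and then over $a$ bounds the total change by $CN\sqrt\lambda\le1$.

By (6), the points $x(P_k)$ come within $2/\Delta$ of every point of $B$. Lemma 4 and (7) now give
$$\max_k\|P_k-P_k'\|>2r,\qquad\text{where }r=\frac{cM^{(p-1)/2}}{n\lambda\epsilon\Delta}.$$

*Reconstruction.* Suppose that a mechanism has squared error $r^2$, and run it on $D_b$ for a uniform $b$. Choose any $\hat b$ whose path is within $r$ of the output at every $\mu_k$, or an arbitrary $\hat b$ if there is none. With probability at least $0.9$, the vectors $\hat b$ and $b$ agree in at least $0.9N$ places. Some bit is therefore guessed correctly with probability at least $0.81$.

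Changing that bit changes only $G$ records. After conditioning on the other bits, this contradicts (1). Finally, $(p-1)/(2p)=\gamma$, so (5) gives the stated bound. $\square$

## 5 A Matching Algorithm

Our algorithm rests on two further lemmas, both proved in the appendix. The first reduces the path to finitely many classifiers.

**Lemma 5** *Let $q=\lceil C\log n\rceil$, for a sufficiently large absolute $C$. There are $K=\tilde O(\lambda^{-1/2})$ constants $\mu_k\in[\lambda,1]$ and a linear interpolation rule, both independent of the data, with the following property. Suppose that $n^{-2}\le\alpha\le\lambda/(100q^2)$, and that we are given an $\alpha$-approximate minimizer of each $\hat f_{\mu_k}$. Then the rule returns a $24q^2\alpha$-approximate minimizer of $\hat f_\mu$ for every $\mu\in[\lambda,1]$.*

Answering $K$ gradient queries with independent Gaussian noise would multiply the variance by $K$. The second lemma reduces this factor to about $K^{2\gamma}$.

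**Lemma 6** *Fix $d\ge2$, and let $x_1,\dots,x_K\in\mathbf R^d$ have norm at most $n$. There is a map $\phi$ from records to a Euclidean unit ball, whose dimension depends only on $n$ and $K$, and there are vectors $r_k$, such that for all records $z$ and all $k$,*
$$|s(z\cdot x_k)-r_k\cdot\phi(z)|\le1/n,\qquad\|r_k\|^2\le CK^{2\gamma}\log^C(nK).$$

We solve the $K$ problems in parallel by the center-of-gravity method, and combine the iterates using an accuracy certificate [23]. Let $\mathcal B$ be the ball of radius $\lambda^{-1/2}$ about the origin.

**Algorithm 2:**

1. Define a Gaussian protocol with $T=\lceil C\log n\rceil$ rounds. It maintains a convex body for each $\mu_k$, initially $\mathcal B$. In round $t$:
   - Let $x_{k,t}$ be the centroid of the $k$-th body, and apply Lemma 6 to these $K$ points.
   - Ask the matrix-valued query $z\mapsto z\phi(z)^{\top}$, and receive $y_t$.
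   - Set $\tilde g_{k,t}=\mu_kx_{k,t}-y_tr_k/n$, and intersect the $k$-th body with $\{w:\tilde g_{k,t}\cdot(w-x_{k,t})\le0\}$.
2. Draw a transcript using Lemma 2. Here $E_{D'}$ is the event that $\|\tilde g_{k,t}-\nabla\hat f^{D'}_{\mu_k}(x_{k,t})\|\le\eta_0$ for all $k,t$, with $\eta_0$ specified below.
3. For each $k$, find probability weights $\pi_t$ that minimize $\max_{w\in\mathcal B}\sum_t\pi_t\,\tilde g_{k,t}\cdot(x_{k,t}-w)$, and form the point $\sum_t\pi_tx_{k,t}$.
4. Interpolate these $K$ points using Lemma 5, and output the resulting path $\tilde w_\mu$.

**Theorem 3** *Fix $d\ge2$, and let $n\epsilon\ge\lambda^{-3/2}$. There is an $\epsilon$-differentially private mechanism whose output satisfies, with probability at least $9/10$,*
$$\sup_{\mu\in[\lambda,1]}\big(\hat f_\mu(\tilde w_\mu)-\hat f_\mu(w_\mu)\big)=\tilde O\Big(\frac{\lambda^{-\gamma}}{\lambda n^2\epsilon^2}\Big).$$
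*In particular, it publishes the ridge path with squared error $\tilde O(\lambda^{-\gamma}(n\lambda\epsilon)^{-2})$.*

PROOF: In the Gaussian protocol, conditionally on the past, the error in $\tilde g_{k,t}$ is a bias of norm at most $1/n$ plus a Gaussian vector with covariance $(\sigma\|r_k\|/n)^2I$. By a union bound, $E_{D'}$ has probability at least $1/2$ for some $\eta_0$ with $\eta_0^2=\tilde O(\lambda^{-\gamma}/(n\epsilon)^2)$.

Lemma 2 then gives privacy. It also shows that, with probability at least $9/10$, every $\tilde g_{k,t}$ is within $\eta$ of the gradient on the true database, where $\eta^2=\tilde O(\lambda^{-\gamma}/(n\epsilon)^2)$. Put $\alpha=\eta^2/(2\lambda)+n^{-2}$, which does not depend on the data.

Since $\lambda^{-2-\gamma}\le(n\epsilon)^{5/3}$, we have $\alpha/\lambda=\tilde O((n\epsilon)^{-1/3})$. If $\alpha>\lambda/(100q^2)$, it follows that $n\epsilon=\tilde O(1)$. In that case the zero path, whose excess is at most $\log2$, already proves the theorem. Otherwise $\eta\le1$, and we use Algorithm 2.

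Fix $k$ and drop it from the notation. Strong convexity gives, for every $w$,
$$\hat f_\mu(w)\ge\hat f_\mu(x_t)+\tilde g_t\cdot(w-x_t)-\frac{\eta^2}{2\lambda}.\tag{8}$$
By the minimax theorem, the optimal value in Step 3 is
$$V=\max_{w\in\mathcal B}\min_t\ \tilde g_t\cdot(x_t-w).$$

Suppose that $V>0$. Since $\|\tilde g_t\|\le3\lambda^{-1/2}$, the copy of $\mathcal B$ shrunk by the factor $\lambda V/6\le1$ towards a maximizer survives every cut. A cut through the centroid retains at most a fraction $1-1/e$ of the volume [16]. Hence $(\lambda V/6)^d\le(1-1/e)^T$, and our choice of $T$ gives $V\le n^{-2}$.

Averaging (8) at $w=w_\mu\in\mathcal B$ with the weights $\pi_t$ shows that $\sum_t\pi_tx_t$ is an $\alpha$-approximate minimizer. Lemma 5 gives the first claim, and strong convexity gives the second. $\square$

Theorems 1–3 establish the path entries of the table in Section 1. Lemma 1 supplies the lower bounds for early stopping, for $d=2$, and for $\lambda$ bounded away from zero.

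## 6 Conclusion

Ridge regularization and early stopping obey the same sensitivity bound, but their paths differ in privacy cost once $d\ge3$. Each gradient step builds on the preceding one, so the noise that protects the last iterate protects the others too. A ridge path solves a new problem at each value of its parameter, and a suitable database makes these problems probe the data in many different places.

Our results concern worst-case approximation of the classifiers and of the regularized objective. They do not separate the two methods in population classification error. We have not determined the optimal ridge error when $n\epsilon<\lambda^{-3/2}$, or its joint dependence on $d$ and $\lambda$ when the dimension grows. The mechanism of Lemma 2 maximizes over all databases, and it would be useful to attain the same bounds efficiently under pure privacy.

## Appendix

PROOF: (Of Lemma 2) Round each record to $X$, and call the result $\bar D$. For $\|w\|\le1/\lambda$, rounding changes $\nabla\hat L(w)$ by at most $(1+\|w\|/4)\lambda/n\le2/n$.

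Let $p_{D'}$ be the density of the transcript on input $D'$, and let $\operatorname{dist}$ denote Hamming distance. The mechanism samples from the density proportional to
$$Q(y)=\max_{D'\in X^n}e^{-\epsilon\operatorname{dist}(\bar D,D')/2}\,p_{D'}(y)\,\mathbf 1[y\in E_{D'}].$$
Changing one record changes both $Q$ and $\int Q$ by a factor of at most $e^{\epsilon/2}$, which proves privacy. Taking $D'=\bar D$ shows that $\int Q\ge1/2$.

A transcript $y$ determines all the queries. Let $\Gamma_z(y)=(g_1(z),\dots,g_T(z))/\sigma$, so that $\|\Gamma_z(y)\|\le\kappa:=\epsilon/(16\sqrt H)$. For any real weights $\omega\in\mathbf R^X$, the protocol that answers with $\sum_z\omega_zg_t(z)+\sigma\xi_t$ has density
$$p_\omega(y)=Z^{-1}\exp\Big(-\tfrac12\Big\|y/\sigma-\sum_z\omega_z\Gamma_z(y)\Big\|^2\Big),$$
where $Z$ does not depend on $\omega$.

Let $D'$ be at distance $m\ge1$ from $\bar D$. Its histogram is that of $\bar D$ plus $m$ vectors of the form $e_{z'}-e_z$. Sample $j$ of these vectors uniformly with replacement, and let $\omega$ be the histogram of $\bar D$ plus $m/j$ times their sum. The mean of $\omega$ is the histogram of $D'$. For each fixed $y$, a variance calculation gives
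$$\mathbf E\log p_\omega(y)\ge\log p_{D'}(y)-2m^2\kappa^2/j.$$
The vector $\omega$ lies in a set of at most $e^{2jH}$ vectors, which depends only on $\bar D$, $m$ and $j$. Thus $p_{D'}$ is at most $e^{2m^2\kappa^2/j}$ times the sum of the corresponding densities. With $j=\lceil m\kappa/\sqrt H\rceil$,
$$\int\max_{\operatorname{dist}(\bar D,D')=m}p_{D'}\le e^{4m\kappa\sqrt H+2H}=e^{\epsilon m/4+2H}.$$

Let $m_0=(4/\epsilon)(2H+\log(100/\epsilon))$. The probability that the output lies in no $E_{D'}$ with $\operatorname{dist}(\bar D,D')\le m_0$ is at most
$$2\sum_{m>m_0}e^{2H-\epsilon m/4}\le\frac{10}\epsilon e^{2H-\epsilon m_0/4}=\frac1{10}.$$
For $D'$ within distance $m_0$, the left side of (2) is at most $(2m_0+2)/n$. Since $1/\lambda\le n$ and $1/\epsilon\le n$, this proves (2). $\square$

PROOF: (Of Lemma 4) We first bound the maximum over $B$. The function $\psi$ is the convolution of the logistic density with the indicator of $[0,\frac14]$. Hence $0<\psi(t)\le e^{-|t|}$, and
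$$|\hat\psi(\xi)|=\frac{2\pi|\sin(\xi/8)|}{\sinh\pi\xi}\ge c\qquad\text{for }\xi\in[2\pi,4\pi].$$
The Fourier transform of $\Phi_u$ in the variable $x_1$ is
$$\hat\psi(\xi)\sum_aU_a(\xi)e^{i\xi a\cdot x'/M},\qquad\text{where }U_a(\xi)=\sum_\tau u_{\tau,a}e^{-i\xi\tau}.$$
For $\xi\in[2\pi,4\pi]$, the exponentials in $x'$ are orthogonal on $[0,2\pi M/\xi]^{p-1}$, a cube with side between $M/2$ and $M$. By Plancherel's theorem,
$$\int_{\mathbf R\times[0,M]^{p-1}}\Phi_u^2\ge cM^{p-1}\sum_a\int_{2\pi}^{4\pi}|U_a|^2\ge cM^{p-1}N.$$
On the part of this region outside $B$, we have $|\Phi_u(x)|\le Ne^{-|x_1|/2}$, so its contribution tends to zero as $M$ grows. The volume of $B$ is $4pN$. Therefore $\max_B|\Phi_u|\ge cM^{(p-1)/2}$.

We now pass to $Y$. Let $Q\subset B$ be an axis-parallel cube of side $1/p$ that contains a maximizer, and let $x^\circ$ be its center. For $x\in Q$ and complex $|\zeta|\le2$, we have $|\operatorname{Im}t_j(x^\circ+\zeta(x-x^\circ))|\le1$. On that strip $|s|\le1$, so $|\Phi_u(x^\circ+\zeta(x-x^\circ))|\le2N$. By Cauchy's estimate, the Taylor polynomial $P$ of degree $m=\lceil\log_2(2N)\rceil$ at $x^\circ$ satisfies $|P-\Phi_u|\le1$ on $Q$.

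Markov's polynomial inequality gives $|\partial_iP|\le2pm^2\max_Q|P|$ on $Q$. Put $h=1/(C\log^2M)$. Move a maximizer of $|P|$ in $Q$ inwards by at most $h$ in each coordinate, and take a nearby point of $Y$. This gives a point of $Y\cap Q$ within $\ell_\infty$ distance $2h$ of the maximizer. At that point,
$$|P|\ge(1-4p^2m^2h)\max_Q|P|\ge\tfrac12\max_Q|P|,$$
provided that $C$ is large. The lemma follows. $\square$

The last two proofs use a standard interpolation bound. Let $I$ be a real interval. Let $g$ be holomorphic, with values in a normed space and norm at most $b$, on the disc of radius $|I|$ about the midpoint of $I$. The Lagrange weights $c_i(t)$ at the $q$ Chebyshev nodes $t_i$ of $I$ satisfy $\sum_i|c_i(t)|\le1+\frac2\pi\log q\le q$ on $I$. Comparison with the Taylor polynomial of degree $q-1$ gives
$$\Big\|g(t)-\sum_ic_i(t)g(t_i)\Big\|\le4qb\,2^{-q}\qquad(t\in I).\tag{9}$$

PROOF: (Of Lemma 5) Fix $\nu\in[\lambda,1]$. Let $A=\nabla^2\hat f_\nu(w_\nu)\succeq\nu I$ and $\|x\|_A=\|A^{1/2}x\|$. We claim that $\mu\mapsto w_\mu$ extends holomorphically to the disc $|\mu-\nu|\le\nu^{3/2}/20$, with $\|w_\mu-w_\nu\|_A\le\sqrt\nu/10$.

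For real $t$ and complex $|\zeta|\le1/10$, the ratio
$$\frac{\ell''(t+\zeta)}{\ell''(t)}=\Big(\cosh\frac\zeta2+\tanh\frac t2\,\sinh\frac\zeta2\Big)^{-2}$$
is within $1/4$ of one. On the complex ball $\|x\|_A\le\sqrt\nu/10$, we have $|z_i\cdot x|\le1/10$. The map
$$\Psi_\mu(x)=x-A^{-1}\nabla\hat f_\mu(w_\nu+x)$$
therefore has derivative of $A$-norm at most $\frac14+\frac1{20}<\frac12$ on this ball. Moreover,
$$\|\Psi_\mu(0)\|_A=|\mu-\nu|\,\|A^{-1/2}w_\nu\|\le|\mu-\nu|/\nu\le\sqrt\nu/20.$$
Thus $\Psi_\mu$ is a contraction of the ball into itself. Its iterates from zero are holomorphic in $\mu$, are real for real $\mu$, and converge uniformly. This proves the claim.

Partition $[\lambda,1]$ into $O(\lambda^{-1/2}\log n)$ intervals whose endpoints have ratio at most $1+\sqrt\lambda/20$. On each, interpolate at the $q$ Chebyshev nodes. Fix one interval, with midpoint $\nu$. By the claim and (9), applied to $w_\mu-w_\nu$, interpolating the exact minimizers has error at most $1/n$ in the $A$-norm.

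Since $|\ell'''|\le\ell''$, we have
$$A/3\preceq\nabla^2\hat f_\mu(w)\preceq3A\tag{10}$$
for $\mu$ in the interval and $\|w-w_\nu\|\le1$. The exact minimizers lie within $1/10$ of $w_\nu$, and each given point lies within $\sqrt{2\alpha/\lambda}\le1/2$ of its minimizer. By (10), each given point has error at most $\sqrt{6\alpha}$ in the $A$-norm.

The interpolant therefore has error at most $q\sqrt{6\alpha}+1/n\le4q\sqrt\alpha$ in the $A$-norm, and at most $2/5$ in the Euclidean norm. A second use of (10) bounds its excess by $24q^2\alpha$. $\square$

PROOF: (Of Lemma 6) Write $x_k=\rho_ku_k$, with $\|u_k\|=1$ and $\rho_k\in[0,n]$.

*Radii.* Cover $[0,n]$ by the intervals $[0,1],[1,2],[2,4],\dots$. We have $|s(\zeta)|\le2$ whenever $|\operatorname{Im}\zeta|\le\max(1,|\operatorname{Re}\zeta|)$. For every $t\in[-1,1]$, bound (9) therefore applies to $\rho\mapsto s(\rho t)$ on each interval, with $b=2$. We obtain a set $\mathcal R$ of $O(\log^2n)$ radii, and weights $c_{k,\rho}$, such that for all records $z$,
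$$\Big|s(z\cdot x_k)-\sum_{\rho\in\mathcal R}c_{k,\rho}\,s(\rho\,z\cdot u_k)\Big|\le\frac1n,\qquad\sum_\rho|c_{k,\rho}|=O(\log n).$$

*Directions.* We use the following theorem of Chazelle and Welzl [9]. Suppose that any $m$ sets of a set system divide its $K$ points into $O(m^p)$ classes, where $p>1$. Then the points can be ordered so that each set separates $O(K^{1-1/p})$ consecutive pairs.

Any $m$ caps divide the sphere in $\mathbf R^d$ into $O(m^{d-1})$ classes. For $d\ge3$, we can thus order the $u_k$ so that each cap separates at most $\chi=O(K^{2\gamma})$ consecutive pairs. For $d=2$, the circular order gives $\chi=2$.

Fix $z$ and $\rho$, and put $a_0=0$ and $a_k=s(\rho\,z\cdot u_k)\in[0,1]$. The superlevel sets of $u\mapsto s(\rho\,z\cdot u)$ are caps. Integrating over the level gives
$$\sum_k|a_k-a_{k-1}|\le\chi+1.$$

*Encoding.* As in the binary tree mechanism [13, 6], record the difference $a_j-a_i$ for each dyadic interval $(i,j]\subset(0,K]$. At each scale, these differences have absolute value at most one, and their absolute values sum to at most $\chi+1$. Their squares therefore also sum to at most $\chi+1$.

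Concatenating over all scales and all $\rho\in\mathcal R$ gives a vector of squared norm at most
$$J^2:=|\mathcal R|(1+\log_2K)(\chi+1).$$
Let $\phi(z)$ be this vector divided by $J$. Each $a_k$ is a sum of at most $1+\log_2K$ recorded differences. Combining these sums with the weights $c_{k,\rho}$ gives the required vectors $r_k$, with $\|r_k\|\le CJ\log n\,(1+\log_2K)$. $\square$
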